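# A Constant-Factor Bicriteria Approximation for the Directed Metric Black and White Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Black and White Traveling Salesman Problem* (BWTSP) asks for a shortest Hamiltonian circuit in which every path between two consecutive black vertices contains at most $Q$ white vertices and has length at most $L$. Deciding feasibility is NP-complete even for metric distances, so an efficient algorithm must relax some constraint unless P = NP. This article shows that, under the triangle inequality, it suffices to relax $L$ by a constant factor, even in the directed case. For every feasible instance, a deterministic polynomial-time algorithm returns a circuit that satisfies the cardinality constraints exactly, has black-to-black paths of length $O(L)$, and costs at most a constant times the optimum. The constants are absolute but large. The directed case uses two recent algorithms, for thin spanning trees and for quota strolls, as subroutines. The undirected case needs neither.

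**Key words:** Asymmetric traveling salesman problem, maintenance routing, bicriteria approximation, thin trees, iterative rounding.

**Résumé**

On considère le problème orienté du voyageur de commerce avec sommets blancs et noirs, sous l'inégalité triangulaire. Pour toute instance réalisable, un algorithme polynomial déterministe construit un circuit qui respecte exactement les contraintes de cardinalité, dépasse les bornes de longueur d'au plus un facteur constant, et coûte au plus une constante fois l'optimum. Le cas orienté fait appel à deux algorithmes récents, pour les arbres minces et pour les chemins avec quota.

**Mots clés :** voyageur de commerce asymétrique, tournées avec entretien, approximation bicritère, arbres minces, arrondi itératif.

---

An instance of the directed *Black and White Traveling Salesman Problem* (BWTSP) consists of a complete digraph $G=(V,A)$ on $n$ vertices, a partition of $V$ into a set $B$ of at least two *black vertices* and a set $W$ of *white vertices*, and non-negative integer distances $c_{uv}$. A positive integer $Q$ and a positive number $L$ are also given, and either may be infinite. The black vertices divide a Hamiltonian circuit into *black-to-black paths*. The circuit is feasible if each of these paths contains at most $Q$ white vertices (*cardinality constraints*) and has length at most $L$ (*length constraints*). We denote by $z^*$ the minimum length of a feasible circuit. The instance is *metric* if $c_{uw}\le c_{uv}+c_{vw}$ for all $u,v,w$, where $c_{vv}=0$. It is *undirected* if $c$ is symmetric.

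The directed problem models an aircraft that must reach a maintenance station after a limited number of flights and a limited amount of flying (Talluri 1998, Mak and Boland 2000). There, the triangle inequality amounts to allowing repositioning moves along shortest routes. The undirected problem arises in the design of fiber rings (Wasem 1991).

Most work on the BWTSP is computational. Ghiani, Laporte and Semet (2006) solve undirected instances by branch-and-cut, and find that the tightness of the length constraints is a main source of difficulty. Other formulations are due to Muter (2015) and to Gouveia, Leitner and Ruthmair (2017). The heuristics of Bourgeois, Laporte and Semet (2003) may end without a feasible solution. Bhattacharya, Hu and Kononov (2007) obtain the approximation ratio $4-3/(2Q)$ for undirected metric instances with $L=\infty$. We know of no earlier constant-factor guarantee that covers the length constraints, in either the directed or the undirected case.

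Guarantees are known for some neighbouring problems. Das, Jain and Kumar (2020) approximate capacitated min-max tree covers of undirected graphs, where the trees need not be joined and their total cost is not minimized. In digraphs, constant factors are known for the total length of one tour (Svensson, Tarnawski and Végh 2020) and of several tours rooted at depots (Christalla and Traub 2026). An, Kleinberg and Shmoys (2021) showed that thin trees control the longest arc of a directed tour, which is the case $W=\emptyset$ of the length constraints. Such trees can now be constructed (OpenAI 2026).

Our purpose is to handle the cost and both families of constraints at once.

**Theorem 1.** There exist an absolute constant $K$ and a deterministic polynomial-time algorithm which, for every feasible metric instance of the directed BWTSP, returns a Hamiltonian circuit such that

i) every black-to-black path contains at most $Q$ white vertices;

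ii) every black-to-black path has length at most $KL$;

iii) the total length is at most $Kz^*$.

On an infeasible metric instance, the algorithm either reports infeasibility or returns a circuit satisfying i) and ii).

Unless P = NP, only the value of $K$ can be improved. With $W=\emptyset$, $L=1$ and distances 1 and 2, a factor below 2 in ii) would decide Hamiltonicity. Replacing 2 by a large number shows that the triangle inequality is needed. The factor in iii) cannot be arbitrarily close to 1 (Papadimitriou and Yannakakis 1993). Trying $L=1,2,4,\dots$ also gives a constant-factor approximation, on metric instances, for minimizing the longest black-to-black path subject to the cardinality constraints.

Splitting a good tour into pieces does not prove Theorem 1, for three reasons. First, the tour may spend its length in regions with few black vertices. Second, in a digraph one cannot make a short trip to a nearby black vertex and come back. Third, when $|W|=Q|B|$ every path must contain exactly $Q$ white vertices, so no black vertex can be set aside to shorten a long path. We therefore construct a tour whose length can be charged to *nearby* black vertices, and a family of short, well-filled paths that can be linked into closed walks.

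Section 1 contains preliminary results. In Section 2 we round two linear programs, one for each family of constraints. Section 3 combines the two outputs and proves Theorem 1. Conclusions follow in Section 4.

## 1. Notation and preliminary results

We use standard facts on network flows, matroids and tree packings (Schrijver 2003), and two results from recent preprints.

**Theorem A** (OpenAI 2026). There is an absolute constant $C$ such that, given a $k$-edge-connected loopless multigraph, one can find in deterministic polynomial time a spanning tree containing at most a fraction $C/k$ of the edges of every cut.

**Theorem B** (Zhao and Xiao 2026, Theorem 1). There is an absolute constant $\rho$ for which the following *quota stroll problem* has a deterministic polynomial-time $\rho$-approximation algorithm. Given a digraph with non-negative lengths and vertex prizes, two vertices and a quota, find a shortest walk from the first vertex to the second whose distinct vertices have total prize at least the quota.

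We take $C$ and $\rho$ to be positive integers. We work under the following normalization, which is arranged in Section 3: $Q\le n$, $L=1$, the distances are rational, and we know a number $Z>0$ such that some feasible circuit $\Gamma^*$ has length at most $Z$. All constants hidden in $O(\cdot)$ are absolute, and "one can find" means in deterministic polynomial time.

For $S\subseteq V$, let $A(S)$ be the set of arcs inside $S$. Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$, and let $\delta(S)$ be their union. For a vector $f$ and an index set $I$, put $f(I)=\sum_{i\in I}f_i$. The net inflow of an arc vector $f$ at $v$ is $\partial f(v)=f(\delta^-(v))-f(\delta^+(v))$. The indicator vector of $B$ is $1_B$. Walks may repeat vertices and may use loops, which have length zero.

### 1.1 Transportation plans

Let $\alpha,\beta\in\mathbb R_+^V$. A *plan* from $\alpha$ to $\beta$ is a non-negative matrix $(p_{uv})$ with row sums $\alpha$ and column sums $\beta$. Its *cost* is $c\cdot p=\sum c_{uv}p_{uv}$, and its *radius* is the largest $c_{uv}$ with $p_{uv}>0$. We write

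- $\alpha\to\beta$ if there is a plan from $\alpha$ to $\beta$ of radius $O(1)$ and cost $O(Z)$;
- $\alpha\leftrightarrow\beta$ if $\alpha\to\beta$ and $\beta\to\alpha$;
- $\alpha\preceq\beta$ if $\alpha\le\alpha'\leftrightarrow\beta$ for some $\alpha'$.

The rules of the next lemma are applied only a bounded number of times, so all implied constants remain absolute. The corresponding plans can be computed as minimum cost flows.

**Lemma 1.** i) The three relations are reflexive and transitive. They are preserved by adding two relations of the same kind, and by multiplying both sides by a positive constant. Moreover, $\alpha\le\beta$ implies $\alpha\preceq\beta$.

ii) Let $\alpha,\beta$ be integer vectors. If $\alpha\to\beta$, the plan can be taken integer. If $\alpha\preceq\beta$, the vector $\alpha'$ can be taken integer.

**Proof.** Plans $p$ from $\alpha$ to $\beta$ and $p'$ from $\beta$ to $\gamma$ compose to the plan with entries $\sum_{v:\beta(v)>0}p_{uv}p'_{vw}/\beta(v)$. By the triangle inequality, radii and costs at most add up. If $\alpha\le\alpha'\leftrightarrow\beta\le\beta'\leftrightarrow\gamma$, then $\alpha\le\alpha'+(\beta'-\beta)\leftrightarrow\beta'\leftrightarrow\gamma$. The rest of i) is immediate.

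Part ii) follows from the integrality of minimum cost flows on the supports of the given plans. For its second statement, regard the plans $\beta\to\alpha'\to\beta$ as a flow through three copies of $V$, with lower bounds $\alpha$ on the middle copy. □

For $\nu\in\mathbb R_+^V$, let $\Pi(\nu)$ be the set of pairs $(p,p')$ of plans of radius at most 1, with $p$ from $1_B$ to $\nu$ and $p'$ from $\nu$ to $1_B$. The condition $(p,p')\in\Pi(\nu)$ is a linear system in $\nu,p,p'$.

### 1.2 Closed walks

A *loading* of a closed walk gives a non-negative weight to each visit of a vertex. It *carries* the vector $m$, where $m(v)$ is the total weight of the visits to $v$. It is *dense* if every subwalk that goes at most once around, and whose interior visits have total weight at most 1, has length $O(1)$.

**Lemma 2.** Suppose that a closed walk of length $O(Z)$ has a dense loading carrying $m$, and that $M=m(V)$ is a positive integer. One can cut the walk into $M$ consecutive *segments* of length $O(1)$, and write $m=\sum_j m_j$, where $m_j\ge0$ is supported on segment $j$ and $m_j(V)=1$. If $\sigma(v)$ is the number of segments starting at $v$, then $\sigma\leftrightarrow m$.

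**Proof.** On a circle of circumference $M$, represent the successive visits by consecutive half-open intervals whose lengths are their weights. For $j\in\mathbb Z_M$, segment $j$ runs from the visit containing the point $j$ to the visit containing $j+1$. It may consist of a single visit. Its interior visits have total weight at most 1, so its length is $O(1)$. Let $m_j$ consist of the weight lying in $[j,j+1)$.

Send $m_j(v)$ from the start of segment $j$ to $v$, and from $v$ to the start of segment $j+1$. This defines plans from $\sigma$ to $m$ and back. Each has radius $O(1)$ and cost at most the length of the walk. □

The next lemma is a simple result on Euler tours with forbidden transitions, in the spirit of Kotzig (1968). A directed multigraph is *balanced* if in-degree equals out-degree at each vertex.

**Lemma 3.** Let $\Sigma$ and $D$ be balanced multigraphs on the same vertex set, with loops allowed. Suppose that the arcs of $\Sigma$ form a non-empty connected graph, and that every vertex has out-degree at least as large in $D$ as in $\Sigma$. Add two copies of $D$ to $\Sigma$. In the component containing the arcs of $\Sigma$, one can find an Euler tour in which no two arcs of $\Sigma$ are consecutive.

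**Proof.** Let a vertex of the component have out-degree $s$ in $\Sigma$ and $d$ in $D$. Then $d\ge\max\{s,1\}$. Pair its entering arcs with its leaving arcs so that no two arcs of $\Sigma$ are paired. In any such pairing, $2d-s\ge1$ pairs consist of two arcs from the copies of $D$.

The pairings decompose the component into closed trails. If there are several, some vertex lies on two of them. At this vertex, take a pair of two $D$-arcs and a pair on another trail, and exchange their leaving arcs. The two trails merge, and each new pair contains a $D$-arc. Repeat until one trail remains. □

## 2. Formulations and rounding procedures

### 2.1 Cardinality constraints

We give each white vertex a mass $\mu(w)=1/Q$, and represent unused capacity by masses $\mu(b)$ on the black vertices. Our goal is to find, at every black vertex, a short path that collects a constant amount of this mass.

Let $q=\lceil Q/2\rceil$. A *$q$-path* is an elementary path between two distinct black vertices whose interior consists of exactly $q$ white vertices. An *empty arc* joins two black vertices directly. For a family $\mathcal P$ of $q$-paths and a number $\kappa\ge1$, define the linear program $\mathrm{LP}(\mathcal P,\kappa)$ as follows.

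$$\text{Minimize}\quad \frac1\kappa\sum_{P\in\mathcal P}c(P)\lambda_P+c\cdot e+c\cdot p+c\cdot p' \tag{1}$$

subject to

$$\sum_{P\text{ from }b\text{ to }b'}\lambda_P=d_{bb'}\qquad((b,b')\in A(B)) \tag{2}$$

$$\frac1\kappa\sum_{P\ni w}\lambda_P\le1\qquad(w\in W) \tag{3}$$

$$(d+e)(\delta^+(b))=(d+e)(\delta^-(b))=1\qquad(b\in B) \tag{4}$$

$$e(\delta^+(b))\le4\mu(b),\quad e(\delta^-(b))\le4\mu(b)\qquad(b\in B) \tag{5}$$

$$\mu(w)=1/Q\quad(w\in W),\qquad (p,p')\in\Pi(\mu). \tag{6}$$

All variables are non-negative. The vectors $d$ and $e$ are supported on $A(B)$, and $e$ vanishes on arcs longer than 1.

**Proposition 1.** Let $\kappa=2\rho$. One can find a family $\mathcal P$ of $q$-paths of length at most $\kappa$, and a solution of $\mathrm{LP}(\mathcal P,\kappa)$ of value at most $3Z$.

**Proof.** Let $\mathcal P^*$ consist of all $q$-paths of length at most 1. We show that $\mathrm{LP}(\mathcal P^*,1)$ has a solution of value at most $2Z$.

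Consider a black-to-black path of $\Gamma^*$ from $b$ to $b'$ with $k$ white vertices. Place mass $1/Q$ on each of these, and mass $(1-k/Q)/2$ on each of $b$ and $b'$. This unit of mass is supplied by $b$ in $p$ and delivered to $b'$ in $p'$, at a total cost not exceeding the length of the path. If $k\ge q$, shortcut the path to a $q$-path $P$ and set $\lambda_P=d_{bb'}=1$. Otherwise $k<Q/2$, so $b$ and $b'$ each have mass at least $1/4$, and we set $e_{bb'}=1$. Doing this for all black-to-black paths gives the required solution.

The proposition follows from this bound by the separation procedure of the Appendix. □

Fix the solution of Proposition 1. It satisfies $\mu\leftrightarrow1_B$. Call a black vertex *rich* if $\mu(b)\ge1/8$, and *poor* otherwise. Put $h=4\kappa$. For two $q$-paths, let $\omega(P,P')$ be their number of common white vertices divided by $q$.

We now select one path for each poor vertex, with small overlaps. Selections of this kind are known from the Santa Claus problem (Bansal and Sviridenko 2006, Feige 2008). The added difficulty is that the selected paths must extend to a circulation of bounded degree. The proof counts constraints at an extreme point, as in Beck and Fiala (1981), but introduces the variables one at a time.

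**Proposition 2.** One can select a path of $\mathcal P$ starting at each poor vertex, and a multiset of empty arcs of length at most $\kappa$, such that

i) the paths and empty arcs together leave and enter each black vertex exactly four times, and have total length $O(Z)$;

ii) in a suitable order of the selected paths, each $P$ satisfies $\sum_{P'\text{ before }P}\omega(P,P')\le40h$.

**Proof.** Multiply $\lambda$ and $e$ by 4. By (4) and (5), the paths starting at a poor vertex now have total weight more than 2. Reduce this total to 2 at each poor vertex and to 0 at each rich vertex. Transfer the weight removed from a path to the empty arc with the same ends. Delete the paths of weight zero, and split each remaining path into 16 copies of equal weight.

Continue to call the family $\mathcal P$. Denote its weights by $\lambda^0_P\le1/8$, and let $\mathcal P_b$ be the set of its paths starting at $b$. The weighted length of paths and empty arcs is $O(Z)$, and the paths through any white vertex have total weight at most $h$. For a poor vertex $b$, define
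$$\omega_b(P')=\sum_{P\in\mathcal P_b}\lambda^0_P\,\omega(P,P').$$
These coefficients never change, and they satisfy
$$\sum_{b}\omega_b(P')\le h\quad(P'\in\mathcal P),\qquad \sum_{P'\in\mathcal P}\omega_b(P')\lambda^0_{P'}\le2h\quad(b\text{ poor}). \tag{7}$$

*The procedure.* Each poor vertex is *open* or *closed*, and $U$ is the set of open vertices. Each path has one of four statuses:

- *waiting*: $\lambda_P$ is fixed at $\lambda_P^0$;
- *active*: $\lambda_P$ is a variable in $[0,1/8]$;
- *accepted*: $\lambda_P$ is fixed at $1/8$;
- *discarded*: $\lambda_P$ is fixed at 0.

A closed vertex has exactly eight accepted paths, and its other paths are discarded.

Each black vertex has an *empty source*, which may ship along the empty arcs of length at most $\kappa$ leaving that vertex. Its supply is 4, 2 or 3 according as the vertex is rich, open or closed. A closed vertex also has a *loaded source* with supply 1, which may ship along its eight accepted paths. Shipments are non-negative variables, distinct from the $\lambda_P$.

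The *current program* minimizes the weighted length of the shipments and of the paths of open vertices. Each source must ship its supply. Each black vertex must receive a total of 4 from the shipments and the paths of open vertices. The remaining constraints are
$$\sum_{P\in\mathcal P_b}\lambda_P=2\qquad(b\in U), \tag{8}$$
$$\sum_{P\in\mathcal P}\omega_b(P)\lambda_P\le2h\qquad(b\in U). \tag{9}$$
Note that (9) includes the accepted paths of closed vertices. Initially all poor vertices are open and all paths are waiting. The current program is then feasible by (7), and has value $O(Z)$. We repeat the following steps.

Step a (Solution). Compute an optimal extreme point. Discard the active paths of value 0 and accept those of value $1/8$. If $U=\emptyset$, stop.

Step b (Closing). If an open vertex has at least eight accepted paths, keep eight of them, discard all its other paths, close it, and go to Step a.

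Step c (Activation). Activate a waiting path $P$ satisfying
$$\sum_{P'\text{ active or accepted}}\omega(P,P')\le40h, \tag{10}$$
and go to Step a.

*The program stays feasible and its value does not increase.* This is clear for Steps a and c. In Step b, let the new loaded source ship $1/8$ along each kept path. The other paths of the vertex have total weight 1. Transfer this weight to the empty arcs with the same ends, which are no longer than the paths. It matches the extra unit of supply of the empty source. The left-hand sides of (9) do not increase.

*At most $4|U|$ paths are active after Step a.* Consider the bipartite multigraph with the sources on one side, the receiving black vertices on the other, and an edge for each positive shipment. In a component, the weight brought by paths of open vertices equals four times the number of receivers minus the total supply. It is therefore an integer. These weights sum to $2|U|$, so at most $2|U|$ components contain the last vertex of an active path.

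Suppose that more than $4|U|$ paths remain active. Their values are strictly between 0 and $1/8$. There is then a non-zero perturbation of these values that preserves the left-hand sides of (8) and (9) and the weight brought to each component, because these are at most $4|U|$ homogeneous equations. In each component, the changes at the receivers sum to zero. They can thus be cancelled by perturbing the shipments on a spanning tree of the component, without changing the total shipped by any source. A small multiple of the whole perturbation is feasible with either sign, which is impossible at an extreme point.

*Step c can always be executed.* At this step each open vertex has at most seven accepted paths. The waiting paths, which all belong to open vertices, therefore have total weight at least
$$2|U|-\tfrac78|U|-\tfrac48|U|\ge\tfrac12|U|.$$
Using (7) for the active paths and (9) for the accepted ones, we obtain
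$$\sum_{P\text{ waiting}}\lambda^0_P\sum_{P'\text{ active or accepted}}\omega(P,P')\le\sum_{b\in U}\ \sum_{P'\text{ active or accepted}}\omega_b(P')\le4h|U|+16h|U|.$$
Hence some waiting path satisfies (10).

*Conclusion.* Each path is activated at most once and each vertex is closed at most once, so the procedure is polynomial. When $U=\emptyset$, the current program is a transportation problem, and its extreme point is integer. Each loaded source then selects one path, and the empty sources give the empty arcs. This proves i).

Order the selected paths by their time of activation. Each has been active or accepted ever since that time, so (10) implies ii). □

**Proposition 3.** There is an absolute constant $\eta>0$ for which one can find a family $\mathcal F$ of paths and non-negative vectors $\mu_P$ $(P\in\mathcal F)$ such that

i) each path has length $O(1)$, and the total length is $O(Z)$;

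ii) $\mu_P$ is supported on $P$, $\mu_P(V)\ge\eta$, and $\sum_{P\in\mathcal F}\mu_P\le\mu$;

iii) if $s(v)$ and $t(v)$ count the paths starting and ending at $v$, then $s\ge1_B$ and $t\to s$.

**Proof.** Apply Proposition 2. The constraints (2)–(6) are symmetric under reversal of all arcs, so we can apply it a second time to select a path *ending* at each poor vertex. Let $\mathcal F$ consist of both selections, with multiplicity, and of the one-vertex path at each rich vertex. Then i) holds, and $s,t\ge1_B$.

In each selection, let a path *claim* those of its white vertices that lie on at most $80h$ earlier paths. By Proposition 2 ii), it claims at least $q/2\ge Q/4$ vertices. Each vertex is claimed at most $80h+1$ times per selection. Let $\mu_P$ equal $1/(2(80h+1)Q)$ on the vertices claimed by $P$. The one-vertex path at a rich vertex $b$ receives the mass $\mu(b)$. Then ii) holds with $\eta=1/(8(80h+1))$.

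Let $\bar e$ count the empty arcs of both selections. Then $\partial\bar e=s-t$ and $\bar e(\delta^+(b))\le8$ for all $b$. For $j=0,\dots,8$, put $t_j=(1-j/8)t+(j/8)s$. Since $t_j\ge1_B$, we can move $\bar e/8$ out of $t_j$ and leave the remaining mass in place. For $j<8$ this shows that $t_j\to t_{j+1}$. Composing the eight plans gives $t\to s$. □

### 2.2 Length constraints

We now construct a closed walk through all vertices whose length can be charged to nearby black vertices. For an arc vector $g$, put $\ell_g(v)=\sum_{a\in\delta^+(v)}c_ag_a$. Consider the following linear program.

$$\text{Minimize}\quad c\cdot x+c\cdot p+c\cdot p' \tag{11}$$

subject to

$$x(\delta^+(v))=x(\delta^-(v))=1\qquad(v\in V) \tag{12}$$

$$x(\delta^+(S))\ge1\qquad(\emptyset\ne S\subsetneq V) \tag{13}$$

$$\nu\ge\ell_x,\qquad(p,p')\in\Pi(\nu) \tag{14}$$

$$x\ge0,\qquad x_a=0\ \text{ if }c_a>1. \tag{15}$$

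This program is solvable in polynomial time, and its value is at most $2Z$. To see this, let $x$ be the incidence vector of $\Gamma^*$. On a black-to-black path from $b$ to $b'$, put $\nu(w)=\ell_x(w)$ at each white vertex, and choose $\nu(b)$ so that the total is 1. The length constraint gives $\nu(b)\ge\ell_x(b)$. This unit of mass is supplied by $b$ and delivered to $b'$, at a cost not exceeding the length of the path.

Fix an optimal solution and write $\ell=\ell_x$. Then $\ell(V)\le2Z$ and $\ell\preceq1_B$. Define
$$\Phi(S)=\ell(S)+x(\delta^+(S))\qquad(S\subseteq V).$$
The next two lemmas convert bounds in terms of $\Phi$ into plans of bounded radius. The first is a discrete counterpart of the way a flow deforms one density into another in Moser (1965).

**Lemma 4.** Let $\alpha,\beta\ge0$ with $\alpha(V)=O(Z)$. Suppose that $\partial g=\beta-\alpha$, where $0\le g\le kx$ and $k=O(1)$. Then $\alpha+k\ell\leftrightarrow\beta+k\ell$.

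**Proof.** For a non-empty $X\subseteq V$, let $\operatorname{dist}(v)=\min_{u\in X}c_{uv}$ and $N=\{v:\operatorname{dist}(v)\le2\}$. Put
$$\varphi(v)=\min\{1,\max\{0,2-\operatorname{dist}(v)\}\}.$$
This function equals 1 on $X$ and 0 outside $N$. Hence
$$\alpha(X)-\beta(N)\le\sum_v\varphi(v)(\alpha(v)-\beta(v))=\sum_{(u,v)\in A}g_{uv}(\varphi(u)-\varphi(v)).$$
An arc with $g_{uv}>0$ has length at most 1. Its term is therefore zero if $u\in X$. The term is non-positive if $u\notin N$, and it is at most $c_{uv}g_{uv}$ in all cases. The sum is thus at most $\ell_g(N\setminus X)$, which gives
$$(\alpha+\ell_g)(X)\le(\beta+\ell_g)(N).$$

The two vectors have the same total. By Hall's condition, there is a plan of radius at most 2 from $\alpha+\ell_g$ to $\beta+\ell_g$. Its cost is $O(Z)$, since its total mass is $O(Z)$. Leaving $k\ell-\ell_g$ in place gives $\alpha+k\ell\to\beta+k\ell$. For the reverse direction, use the flow $kx-g$. □

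**Lemma 5.** If $y\ge0$ satisfies $y(S)\le k\Phi(S)$ for all $S\subseteq V$, where $k=O(1)$, then $y\preceq2k\,1_B$.

**Proof.** Give the vertices supplies $y$ and absorption capacities $k\ell$, and give the arcs capacities $kx$. The hypothesis is the cut condition for routing all supplies. There are therefore $0\le g\le kx$ and $0\le\beta\le k\ell$ with $\partial g=\beta-y$. Also, $y(V)\le k\ell(V)=O(Z)$. By Lemma 4,
$$y\le y+k\ell\leftrightarrow\beta+k\ell\le2k\ell\preceq2k\,1_B.\qquad\square$$

Following Asadpour et al. (2017), we build the walk from a thin tree and a flow. We must, however, control their lengths inside every vertex set. For the tree, we obtain this by applying Theorem A to a cheapest packing of spanning trees. Let $\tau=8C$.

**Proposition 4.** One can find a set $T$ of arcs in the support of $x$, forming a spanning tree when directions are ignored, such that for all $S\subseteq V$,
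$$|T\cap\delta(S)|\le\tau\,x(\delta^+(S)), \tag{16}$$
$$c(T\cap A(S))\le\tau\,\Phi(S). \tag{17}$$

**Proof.** Let $k=n^2$, and let $H$ be the undirected multigraph with $\lfloor4kx_a\rfloor$ copies of each arc $a$. Every cut of $H$ has at least $8k-n^2\ge4k$ edges, so $H$ contains $k$ edge-disjoint spanning trees.

The edge sets having at most $k(|X|-1)$ edges inside every non-empty $X\subseteq V$ are the independent sets of a matroid. Its bases are the unions of $k$ edge-disjoint spanning trees. Find a minimum length base $H_0$ by the greedy algorithm. It is $k$-edge-connected. Let $T$ be the tree given by Theorem A in $H_0$, with the original arc directions. Then
$$|T\cap\delta(S)|\le\frac Ck|\delta_H(S)|\le8C\,x(\delta^+(S)), \tag{18}$$
which proves (16).

To prove (17), fix $\theta\in[0,1]$. Call an edge *short* if its length is at most $\theta$, and *long* otherwise. The set $F$ of short edges of $H_0$ is a maximal independent set of short edges of $H$. Call a non-empty set $X$ *tight* if $F$ has $k(|X|-1)$ edges inside $X$. Singletons are tight, and by supermodularity so is the union of two intersecting tight sets. The maximal tight sets therefore partition $V$. This partition has three properties.

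- No long edge of $H_0$ lies inside a part, since $H_0$ is independent.
- Every short edge of $H$ between different parts belongs to $F$. Indeed, an edge that cannot be added to $F$ lies inside a tight set.
- Among any $r$ parts, at most $k(r-1)$ edges of $F$ join different parts. This follows from the independence condition for their union.

Let $S_1,\dots,S_r$ be the non-empty intersections of the parts with $S$. If $r\le1$, then $T$ has no long edge inside $S$. Otherwise $N=\sum_i|\delta_H(S_i)|\ge4kr$. Let $m_\theta$ be the number of long edges of $H$ inside $S$. The last two properties give
$$N\le|\delta_H(S)|+2m_\theta+2kr\le|\delta_H(S)|+2m_\theta+N/2.$$
By the first property and (18), the number of long edges of $T$ inside $S$ is at most
$$\frac{C}{k}\cdot\frac N2\le\frac Ck\bigl(|\delta_H(S)|+2m_\theta\bigr)\le\tau\Bigl(x(\delta^+(S))+x(\{a\in A(S):c_a>\theta\})\Bigr).$$
All arcs involved have length at most 1. Integrating over $\theta\in[0,1]$ yields (17). □

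Rounding an arbitrary flow that balances $T$ could concentrate its length in one region. We therefore look for a flow whose *support* already prevents this. The flow is allowed to start and stop at any vertex for a unit charge, which keeps its dual potentials bounded. Let $\chi$ be the incidence vector of $T$.

**Proposition 5.** One can find an arc vector $0\le f\le2\tau x$, vectors $\alpha,\beta\ge0$ with $\partial(\chi+f)=\beta-\alpha$, and weights $\gamma_a\in[0,3]$ $(a\in T)$ such that

i) every walk made of arcs of $T$ and of the support of $f$ has length at most 2 plus the total weight of its tree arc traversals;

ii) for all $S\subseteq V$, we have $\alpha(S)\le4\tau\Phi(S)$ and $y(S)\le10\tau\Phi(S)$, where $y(v)=\gamma(T\cap\delta^+(v))$.

**Proof.** By (16) and Hoffman's circulation theorem, there is a vector $g$ with $0\le g\le\tau x$ and $\partial(\chi+g)=0$. Let $(f,\alpha,\beta)$ be an optimal solution of
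$$\min\{c\cdot f+\alpha(V)+\beta(V):\ \partial(\chi+f)=\beta-\alpha,\ 0\le f\le2\tau x,\ \alpha,\beta\ge0\}.$$
Let $\pi$ be optimal multipliers of the equations, and put $\Delta_a=\pi(v)-\pi(u)$ for $a=(u,v)$. The reduced costs of $f_a$, $\alpha(v)$ and $\beta(v)$ are $c_a-\Delta_a$, $1-\pi(v)$ and $1+\pi(v)$. Hence $|\pi(v)|\le1$ for all $v$, and
$$\alpha(v)>0\Rightarrow\pi(v)=1,\qquad\beta(v)>0\Rightarrow\pi(v)=-1, \tag{19}$$
$$f_a>0\Rightarrow c_a\le\Delta_a,\qquad c_a<\Delta_a\Rightarrow f_a=2\tau x_a. \tag{20}$$

Define $\gamma_a=c_a+|\Delta_a|$ for $a\in T$. We have $c_a\le\Delta_a$ on the support of $f$, and $c_a\le\Delta_a+\gamma_a$ on $T$. Along a walk, the sum of the $\Delta_a$ telescopes to at most 2. This proves i).

To prove ii), multiply $\partial(f-g)=\beta-\alpha$ by $\pi$ and sum over $S$. By (19), the right-hand side becomes $-(\alpha+\beta)(S)$. On the left, an arc $a\in\delta(S)$ contributes at most $2\tau x_a$ in absolute value. Therefore
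$$(\alpha+\beta)(S)+\sum_{a\in A(S)}(f_a-g_a)\Delta_a\le4\tau\,x(\delta^+(S)). \tag{21}$$
With $\Delta_a^+=\max\{\Delta_a,0\}$, every arc satisfies
$$(f_a-g_a)\Delta_a\ge\tau x_a(\Delta_a^+-2c_a).$$
There are three cases. If $\Delta_a>c_a$, then $f_a-g_a\ge\tau x_a$ by (20). If $0\le\Delta_a\le c_a$, the left-hand side is at least $-\tau x_ac_a$. If $\Delta_a<0$, then $f_a=0$ and the left-hand side is non-negative. Substituting in (21) gives
$$(\alpha+\beta)(S)+\tau\sum_{a\in A(S)}x_a\Delta_a^+\le4\tau\Phi(S). \tag{22}$$
This proves the bound on $\alpha$.

Next let $S_\theta=\{v\in S:\pi(v)\le\theta\}$. By (16) and (22),
$$\sum_{a\in T\cap A(S)}|\Delta_a|\le\int_{-1}^1|T\cap\delta(S_\theta)|\,d\theta\le\tau\int_{-1}^1x(\delta^+(S_\theta))\,d\theta\le\tau\sum_{a\in A(S)}x_a\Delta_a^++2\tau\,x(\delta^+(S))\le6\tau\Phi(S).$$
With (17), the tree arcs inside $S$ thus contribute at most $7\tau\Phi(S)$ to $y(S)$. By (16), those leaving $S$ contribute at most $3\tau\Phi(S)$. □

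**Proposition 6.** There is an absolute integer constant $K_1$ for which one can find a closed walk of length $O(Z)$ that visits all vertices, and cut it into segments of length $O(1)$, so that the vector $\sigma$ counting their starting vertices satisfies $\sigma\preceq K_11_B$.

**Proof.** By Proposition 5 and Lemma 5, $\alpha\preceq8\tau1_B$ and $y\preceq20\tau1_B$. Hence $\alpha+3\tau\ell\preceq11\tau1_B$, that is, $\alpha+\xi\leftrightarrow11\tau1_B$ for some $\xi\ge3\tau\ell$. The flow $f-g+\tau x$ lies between 0 and $3\tau x$ and has net inflow $\beta-\alpha$. Lemma 4 therefore gives $\alpha+\xi\leftrightarrow\beta+\xi$. We obtain plans
$$11\tau1_B\to\alpha+\xi\qquad\text{and}\qquad\beta+\xi\to11\tau1_B. \tag{23}$$

Form a network on $V$ and a disjoint copy $B'$ of $B$, with three separate classes of arcs:

- *tree arcs*, carrying $\chi$;
- *flow arcs*, forming the support of $f$ and carrying $f$;
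- *links*, carrying the first plan in (23) from $B'$ to $V$, and the second from $V$ to $B'$.

These values form a circulation of cost $O(Z)$ with throughput $11\tau$ at each vertex of $B'$. By flow integrality, we can round each value up or down to obtain an integer circulation, with no greater cost and the same throughputs in $B'$. It uses each tree arc once, so it is connected and spanning. Take an Euler tour. It is a closed walk in $G$ once $B'$ is identified with $B$.

For each tree arc $a$, put weight $\gamma_a$ on the visit at which its traversal starts. Put weight 1 on each visit to $B'$, and increase one of these weights by less than 1 to make the total an integer. This loading carries a vector
$$m\le y+(11\tau+1)1_B\preceq(31\tau+1)1_B.$$

The loading is dense. A subwalk of interior weight at most 1 has at most one interior visit to $B'$. It thus consists of at most four links and at most two walks made of tree and flow arcs. Its tree arcs have total weight at most $1+3$, since only its first arc can have its weight outside the interior. By Proposition 5 i), with only the tree arcs charged, its length is at most 8 plus the length of four links, which is $O(1)$.

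Lemma 2 now gives segments with $\sigma\leftrightarrow m$, and we can take $K_1=31\tau+1$. □

## 3. The approximation algorithm

If all distances are zero, the instance is feasible exactly when $|W|\le Q|B|$, and is solved directly. Otherwise a feasible instance has $1\le z^*\le n\max c_{uv}$. For each $Z=1,2,4,\dots$, up to the first power of two that is at least $n\max c_{uv}$, we run the following steps on the original instance.

Step 1 (Normalization). Replace $Q$ by $\min\{Q,n\}$ and $L$ by $\min\{L,Z\}$. Divide the distances, $Z$ and $L$ by the new value of $L$.

Step 2 (Well-filled paths). Compute $\mu$ and $\mathcal F$ as in Section 2.1. If the separation procedure of the Appendix fails, abandon this value of $Z$.

Step 3 (Covering walk). Solve (11)–(15). If the program is infeasible or its value exceeds $2Z$, abandon this value of $Z$. Otherwise construct the walk of Proposition 6.

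Step 4 (Splicing). Combine this walk with the paths of $\mathcal F$ into a closed walk that has a dense loading carrying $\mu$.

Step 5 (Assignment and shortcutting). Cut the new walk into $|B|$ segments. Give each segment one black vertex and at most $Q$ white vertices, and link these groups into a Hamiltonian circuit.

The algorithm returns the shortest circuit obtained, or reports infeasibility if there is none. Steps 4 and 5 remain to be explained.

### 3.1 Step 4: Splicing

**Proposition 7.** One can find a closed walk of length $O(Z)$ with a dense loading carrying $\mu$.

**Proof.** Propositions 3 and 6 give $\sigma\preceq K_11_B\le K_1s$. By Lemma 1, there is an integer vector $\sigma'\ge\sigma$ with $\sigma'\leftrightarrow K_1s$. Since $t\to s$, there are integer plans
$$\sigma'\to K_1s\qquad\text{and}\qquad K_1t\to\sigma'.$$
Take $K_1$ copies of each path of $\mathcal F$. Extend each copy at its start by one unit of the first plan, and at its end by one unit of the second. Call the resulting walks *excursions*. Each has length $O(1)$, and their total length is $O(Z)$. Exactly $\sigma'(v)$ excursions start at $v$, and exactly $\sigma'(v)$ end there.

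Regard each segment of Proposition 6 as an arc of $\Sigma$ and each excursion as an arc of $D$, and apply Lemma 3. We obtain a closed walk of length $O(Z)$ that contains every segment, and hence every vertex. No two segments are consecutive on it. Each $P\in\mathcal F$ occurs in at most $2K_1$ of its excursions.

Place the weights $\mu_P/(2K_1)$ on each such occurrence of $P$. This uses at most $\mu(v)$ at each vertex $v$. Put the remainder of $\mu(v)$ on any visit to $v$.

Each excursion contributes a weight of at least $\eta/(2K_1)$. A subwalk of interior weight at most 1 therefore has at most $2K_1/\eta$ whole excursions in its interior. Since no two segments are consecutive, it is covered by $O(1)$ excursions and segments. Its length is $O(1)$, so the loading is dense. □

### 3.2 Step 5: Assignment and shortcutting

The final choice of one traversal from each block of an Euler tour is the shortcutting device of An, Kleinberg and Shmoys (2021). We apply it to whole paths instead of single vertices.

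**Proposition 8.** One can find a Hamiltonian circuit of length $O(Z)$ in which every black-to-black path has length $O(1)$ and contains at most $Q$ white vertices.

**Proof.** Since $\mu\leftrightarrow1_B$, we have $M=\mu(V)=|B|$. Apply Lemma 2 to the walk of Proposition 7. We obtain segments $R_j$ from $r_j$ to $r_{j+1}$, and vectors $m_j$, for $j\in\mathbb Z_M$.

The numbers $Qm_j(w)$ define a fractional assignment of white vertices to segments that visit them. Each white vertex is assigned a total of 1, and each segment receives at most $Q$. By flow integrality, $W$ can be partitioned into possibly empty sets $W_j$ such that $|W_j|\le Q$ and $R_j$ visits all of $W_j$.

Let $\sigma_2$ count the vertices $r_j$ with multiplicity. Then $\sigma_2\leftrightarrow\mu\leftrightarrow1_B$, and the plans between $\sigma_2$ and $1_B$ can be taken integer. They give a numbering $b_j$ of the black vertices and a permutation $\psi$ of $\mathbb Z_M$ such that the arcs $(b_j,r_j)$ and $(r_{\psi(j)},b_j)$ have length $O(1)$ each and $O(Z)$ in total.

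Let *job* $j$ be the walk that goes from $r_{\psi(j)}$ to $b_j$, then to $r_j$, and then along $R_j$ to $r_{j+1}$. On the vertex set $\mathbb Z_M$, represent $R_j$ by the arc $(j,j+1)$ of $\Sigma$, and job $j$ by the arc $(\psi(j),j+1)$ of $D$. Then $\Sigma$ is a spanning circuit, and all in-degrees and out-degrees in $D$ equal 1. Lemma 3 gives a closed walk of length $O(Z)$ that traverses each job twice, with at most one segment between two successive jobs.

Divide the $2M$ job traversals into $M$ blocks of two successive traversals. The incidences between jobs and blocks form a 2-regular bipartite multigraph. A perfect matching selects one traversal of each job and one traversal in each block.

In the selected traversal of job $j$, keep its initial visit to $b_j$ and one visit along $R_j$ to each vertex of $W_j$. Shortcut all other visits of the closed walk. Every vertex is kept exactly once, so the result is a Hamiltonian circuit of length $O(Z)$.

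The white vertices between $b_j$ and the next black vertex are exactly those of $W_j$. Successive selected traversals lie in successive blocks. Every black-to-black path is therefore a shortcut of a walk contained in at most four jobs and three segments, and has length $O(1)$. □

**Proof of Theorem 1.** The circuit $\Gamma^*$ was used only to show that Steps 2 and 3 do not abandon $Z$. Every completed run therefore gives a circuit as in Proposition 8. In the original units, this circuit satisfies i) and ii).

If the instance is feasible, one of the values tried satisfies $z^*\le Z\le2z^*$. For this value, an optimal circuit remains feasible after Step 1. The run is thus completed, and gives a circuit of length $O(z^*)$.

The number of values of $Z$ is polynomial. Each run makes polynomially many calls to Theorems A and B and to linear programming, flow and matroid algorithms, and all the walks constructed have polynomial size. □

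### 3.3 The undirected case

**Proposition 9.** For undirected metric instances, Theorem 1 holds without using Theorems A and B.

**Proof.** The replacement for Theorem B is given in the Appendix. Theorem A was used only to obtain Proposition 6, which we now prove directly.

Let $T$ be a minimum spanning tree of the support of $x$, with an arbitrary root. Let $y(v)$ be the length of the edge from $v$ to its parent, with $y=0$ at the root. Fix $\theta\in[0,1]$, and consider the components formed by the support edges of length at most $\theta$. Each is spanned by a subtree of $T$ made of such edges. It therefore contains at most one vertex with $y(v)>\theta$, and none if it is the only component.

Suppose that there are several components, and let $S_1,\dots,S_r$ be their non-empty intersections with a set $S$. By (13),
$$r\le\sum_ix(\delta^+(S_i))\le x(\delta^+(S))+x(\{a\in A(S):c_a>\theta\}).$$
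Integrating over $\theta$ gives $y(S)\le\Phi(S)$.

Take an Euler tour of the doubled tree, which has length $2y(V)\le4Z$. For each edge traversal, put the length of the edge on the visit to its child end. Add at most 1 at a black vertex to make the total a positive integer. A subwalk of interior weight at most 1 has length at most 3, so this loading is dense. By Lemma 5, it carries $m\le2y+1_B\preceq5\cdot1_B$. Lemma 2 gives Proposition 6 with $K_1=5$. □

## 4. Conclusions

We have shown that the cost and the length constraints of the metric BWTSP can be approximated simultaneously within constant factors, with the cardinality constraints satisfied exactly. This holds for directed and undirected instances, for all $Q$ and $L$, and for any number of black vertices. The proof rests on two rounding procedures. One turns a fractional tour into a closed walk whose length is charged to nearby black vertices. The other selects paths with small overlaps while preserving a circulation.

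The constant $K$ is large and we have not tried to optimize it, so the algorithm is not meant to compete with branch-and-cut in practice. The best possible factor on $L$ lies between 2 and $K$, unless P = NP, and remains to be determined.

## Appendix: A separation procedure for the dual of (1)–(6)

We complete the proof of Proposition 1 by running the ellipsoid method with an approximate oracle, as in Carr and Vempala (2002).

Associate free dual variables $\zeta_{bb'}$ with (2) and prices $y_w\ge0$ with (3). Put $y_b=0$ for $b\in B$, and let $y(P)$ be the total price of the vertices of $P$. The dual constraint of a path $P$ from $b$ to $b'$ is
$$\kappa\,\zeta_{bb'}\le c(P)+y(P). \tag{24}$$
The dual objective and the other dual constraints depend on neither $\mathcal P$ nor $\kappa$. Let $\mathcal E$ be the polynomial-size system consisting of these other constraints and of the requirement that the dual objective be at least $3Z$.

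Consider a point satisfying $\mathcal E$. Since $\mathrm{LP}(\mathcal P^*,1)$ has value at most $2Z$, this point is not feasible for its dual. Hence some $q$-path $P^*$, say from $b$ to $b'$, satisfies
$$c(P^*)\le1,\qquad c(P^*)+y(P^*)<\zeta_{bb'}.$$
In particular $\zeta_{bb'}>0$. On $W\cup\{b,b'\}$, define
$$c'_{uv}=c_{uv}+\frac{c_{uv}+y_v}{\zeta_{bb'}}\qquad(u\ne v).$$
These distances satisfy the triangle inequality, and $c'(P^*)<2$.

Apply Theorem B with prize 1 on white vertices, prize 0 on black vertices, and quota $q$. Shortcut the resulting walk to a $q$-path $P$. Then
$$c(P)+\frac{c(P)+y(P)}{\zeta_{bb'}}=c'(P)<2\rho=\kappa.$$
Thus $P$ has length at most $\kappa$ and violates (24). We find such a path by trying all pairs with $\zeta_{bb'}>0$. If none is found, no feasible circuit has length at most $Z$, and the procedure reports failure.

Run the ellipsoid method on $\mathcal E$ together with the inequalities (24) for all $q$-paths of length at most $\kappa$. Unless failure is reported, every query point is cut off. After polynomially many steps, the method yields a family $\mathcal P$ whose inequalities are inconsistent with $\mathcal E$ (Grötschel, Lovász and Schrijver 1988). The dual of $\mathrm{LP}(\mathcal P,\kappa)$ admits the zero solution, and its value is less than $3Z$. By duality, $\mathrm{LP}(\mathcal P,\kappa)$ is feasible with value less than $3Z$, and it has polynomial size.

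In the undirected case, replace $y_v$ by $(y_u+y_v)/2$ in the definition of $c'$. This gives a symmetric metric and leaves $c'(P)$ unchanged for every $q$-path. The constant-factor algorithm of Chaudhuri et al. (2003) for undirected $k$-strolls, with $k=q+2$, then replaces Theorem B. □
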